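# Sensitivity of the minimizer selected by time-scaled damped inertial gradient dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, we consider the system $\ddot x+\gamma(t)\dot x+\beta(t)\nabla\Phi(x)=0$, where $\Phi$ is convex, has minimizers, and has an $L$-Lipschitz gradient. We ask how the weak limit of a trajectory depends on its initial position and velocity. The answer is governed by the function $\xi=\beta\Gamma_\gamma^2$, whose inverse is the convergence rate found by Attouch, Chbani and Riahi. We assume their growth condition, and that $\xi$ is eventually nondecreasing. Under the strict form of the condition, the limit is a norm-continuous function of the data. In the case of equality it can be discontinuous in infinite dimension. For the damping $\alpha/t$, this separates $\alpha>3$ from $\alpha=3$. Under one more monotonicity assumption, and in dimension at least three, we determine the worst-case modulus of continuity up to constants. It is linear if $L\lim\xi\le1$. Otherwise it is given by an explicit formula and is never better than $1/\log(1/\delta)$. For the heavy ball, its order is $\delta$ if $\gamma^2\ge L$ and $1/\log(1/\delta)$ if $\gamma^2<L$.

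*2020 Mathematics Subject Classification.* 34D20, 37N40, 90C25, 90C31.

*Key words and phrases.* Convex optimization, inertial gradient system, limit map, Lyapunov analysis, modulus of continuity, time rescaling.

## 1. Introduction

The following hypotheses are in force in the whole paper:

$$\begin{cases}\mathcal H\text{ is a real Hilbert space;}\\ \Phi:\mathcal H\to\mathbb R\text{ is convex, }\nabla\Phi\text{ is }L\text{-Lipschitz }(L>0),\ S=\operatorname{argmin}\Phi\ne\emptyset;\\ \gamma\ge0\text{ is continuous and }\beta>0\text{ is of class }\mathcal C^1\text{ on }[t_0,+\infty[;\\ 1/p\text{ is integrable on }[t_0,+\infty[,\text{ where }p(t)=\exp\int_{t_0}^t\gamma .\end{cases}$$

We study the system

$$(\mathrm{IGS})_{\gamma,\beta}\qquad \ddot x(t)+\gamma(t)\dot x(t)+\beta(t)\nabla\Phi(x(t))=0,$$

with the notation

$$\Gamma_\gamma(t)=p(t)\int_t^{+\infty}\frac{du}{p(u)},\qquad \xi=\beta\Gamma_\gamma^2,\qquad \kappa=\Gamma_\gamma\frac{\dot\xi}{\xi}=\Gamma_\gamma\frac{\dot\beta}{\beta}+2\gamma\Gamma_\gamma-2 .$$

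Attouch, Chbani and Riahi [7] proved that $\Phi(x(t))-\min\Phi=\mathcal O(1/\xi(t))$ under a growth condition $(\mathrm H)_{\gamma,\beta}$, which reads $\kappa\le1$. Their strict condition $(\mathrm H)^+_{\gamma,\beta}$ reads $\kappa\le1-\rho$. We add the requirement that $\xi$ does not decrease:

$$(\mathrm G)\quad 0\le\kappa(t)\le1\ \text{ for large }t;\qquad\qquad(\mathrm G)^+\quad 0\le\kappa(t)\le1-\rho\ \text{ for some }\rho>0\text{ and large }t.$$

### 1.1. The limit map

Under (G), each trajectory converges weakly to a minimizer $x_\infty$ (Lemma 2.1). This defines the *limit map*

$$\Pi:\mathcal H\times\mathcal H\to S,\qquad \Pi\big(x(t_0),\dot x(t_0)\big)=x_\infty .$$

We measure initial data by $\|(x_0,v_0)\|=\|x_0\|+\|v_0\|$.

The last numerical example of [7, §3.5.3] shows the selected minimizer moving along $S$ when the initial position or velocity changes. The function there is quadratic, so $\Pi$ is linear. What regularity does $\Pi$ have for a general convex function, and how does it depend on $\gamma$ and $\beta$?

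For the steepest descent, trajectories converge weakly [13] and the flow is nonexpansive, so the limit map is nonexpansive. With inertia, even continuity is not evident, since the convergence to $x_\infty$ is only weak and has no rate.

### 1.2. Earlier work

The existence of $x_\infty$ is due to Alvarez [1] for constant damping, and to [6] and [16] for the damping $\alpha/t$ with $\alpha>3$. General coefficients are treated in [5] and [7]. The case $\alpha=3$ was settled by Jang and Ryu [15] and by Boţ, Fadili and Nguyen [12]. These results concern one trajectory at a time. Two lines of work bear on the comparison of two trajectories.

i) Attouch and Maingé [8] proved convergence for the heavy ball driven by a $1/L$-cocoercive operator when $\gamma^2>L$; see [11] for variable coefficients. They used a regularized planar rotation to show that a restriction of this kind is needed for non-potential operators. Gradients need no such restriction for convergence. We show that the same threshold decides, for gradients, whether the limit is Lipschitz in the data.

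ii) In learning theory, Chen, Jin and Yu [14] studied a trade-off between speed and algorithmic stability. The closest work to ours is that of Attia and Koren [3]. They constructed smooth convex functions on which the gap between two runs of Nesterov's algorithm grows exponentially. Their results concern the iterates of that algorithm over finite horizons.

We know of no earlier determination of the threshold, or of the modulus of continuity of the limit.

### 1.3. Presentation of the results

Theorem 3.2 shows that under $(\mathrm G)^+$ the map $\Pi$ is continuous for the norm of $\mathcal H$. Theorem 5.1 shows that this can fail when $\kappa\equiv1$ and $\dim\mathcal H=\infty$.

To quantify continuity, fix $\gamma,\beta,L$ and set

$$\omega(\delta)=\sup\|\Pi(x_0,v_0)-\Pi(\tilde x_0,\tilde v_0)\| .$$

The supremum is over all $\Phi$ as above and all data with $d(x_0,S)+\|v_0\|\le1$ and $\|(x_0,v_0)-(\tilde x_0,\tilde v_0)\|\le\delta$. Put

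$$\Sigma(t)=\int_{t_0}^t\beta\Gamma_\gamma,\qquad \varepsilon(t)=\frac{\xi(t)}{\Sigma(t)},\qquad s(t)=\int_{t_0}^t\sqrt\beta ,$$

and define $T_\delta$ by $s(T_\delta)=\log(1/\delta)$. Assume that (G) holds, that $\varepsilon$ is eventually nonincreasing, and that $\dim\mathcal H\ge3$. Our main result, Theorem 4.1, states that as $\delta\to0$

$$\omega(\delta)\asymp\delta\quad\text{if }L\lim\xi\le1,\qquad\qquad \omega(\delta)\asymp\varepsilon(T_\delta)\asymp\frac{\Sigma(T_\delta)}{\log^2(1/\delta)}\quad\text{if }L\lim\xi>1 .$$

The functions $1/\xi$ and $1/\Sigma$ are the two rates in [7, Theorem 2.5]. Their ratio is therefore the sensitivity of the limit. Above the threshold, and for a given value of $s$, any gain in the rate $1/\Sigma$ is lost in the modulus by the same factor.

Section 6 treats the usual coefficients. Two constructions are placed in the Appendix.

## 2. Reduction to unit damping

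Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\gamma,\beta,L$, and $\asymp$ refers to such constants.

We use the time $\tau=\int_{t_0}^t1/\Gamma_\gamma$; see [4] for a change of variable of this kind. Since $1/\Gamma_\gamma=-\frac d{dt}\log\int_t^{+\infty}1/p$, it ranges over $[0,+\infty[$. From now on functions are read in the variable $\tau$, and a prime denotes $d/d\tau$. By $\dot\Gamma_\gamma=\gamma\Gamma_\gamma-1$, the system becomes

$$x''+x'+\xi\nabla\Phi(x)=0, \tag{2.1}$$

and

$$\kappa=\xi'/\xi,\qquad\Sigma'=\xi,\qquad s'=\sqrt\xi,\qquad \varepsilon'=\varepsilon(\kappa-\varepsilon).$$

In particular, $\varepsilon$ is nonincreasing exactly where $\kappa\le\varepsilon$.

For a trajectory $x$, let $F=\Phi(x)-\min\Phi$ and $W=\xi F+\frac12\|x'\|^2$. Then

$$W'=\kappa\xi F-\|x'\|^2,\qquad (W/\xi)'=-(1+\kappa/2)\|x'\|^2/\xi . \tag{2.2}$$

The next lemma collects essentially known facts.

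**Lemma 2.1.** *Assume* (G). *Let $x$ be the trajectory with data $(x_0,v_0)$, and let $d_0=d(x_0,S)+\|v_0\|$.*

(i) *If the data of $\tilde x$ are within $\delta$ of those of $x$, then $\Delta=\tilde x-x$ satisfies $L\|\Delta\|^2+\|\Delta'\|^2/\xi\le C\delta^2e^{2\sqrt L\,s}$.*

(ii) *We have $\sup\|x-x_0\|\le Cd_0$, and $x$ converges weakly to a point of $S$.*

(iii) *Under* $(\mathrm G)^+$, $\int_0^\infty W\le Cd_0^2$.

*Proof.* Let the assumed bounds on $\kappa$ hold on $[\tau_0,+\infty[$.

(i) The left side $N$ satisfies $N'\le4L\|\Delta\|\|\Delta'\|+\kappa_-N\le(2\sqrt{L\xi}+\kappa_-)N$, and the negative part $\kappa_-$ vanishes after $\tau_0$.

(ii), (iii) For $z\in S$, the Lyapunov function of [7] is $\mathcal E_z=\xi F+\frac12\|x+x'-z\|^2$. By convexity, $\mathcal E_z'\le-(1-\kappa)\xi F$. Take for $z$ the projection of $x_0$ on $S$. Part (i), applied to the constant trajectory $z$, gives $\mathcal E_z+W\le Cd_0^2$ on $[0,\tau_0]$. Hence $\mathcal E_z\le Cd_0^2$ everywhere. Since $(e^\tau(x-z))'=e^\tau(x+x'-z)$, this bounds $x-z$.

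Under $(\mathrm G)^+$ we also get $\int\xi F\le Cd_0^2$, and (2.2) gives (iii).

If $\xi\to\infty$, then $F\le\mathcal E_z/\xi\to0$. If $\xi$ is bounded, then $\kappa$ is integrable, so $\xi F$ and $W$ are integrable, and the monotonicity of $W/\xi$ again gives $F\to0$. Thus all weak cluster points lie in $S$.

We finish with the argument of [15, 12]. If $z_1,z_2$ are cluster points, then $\mathcal E_{z_1}-\mathcal E_{z_2}$ converges. So $\langle x+x',z_1-z_2\rangle$ converges, and hence so does $\langle x,z_1-z_2\rangle$. This forces $z_1=z_2$. $\square$

**Lemma 2.2.** *Assume* (G), *and that $\varepsilon$ is eventually nonincreasing. For large $\tau$,*

$$s\asymp\sqrt\xi/\varepsilon,\qquad \varepsilon\asymp\Sigma/s^2,\qquad \tau\le Cs,\qquad s\le C\Sigma .$$

*Proof.* On $]0,\tau]$ we have $\xi\le C\xi(\tau)$ and $\varepsilon\ge c\,\varepsilon(\tau)$. Integrating $s'=\Sigma'/\sqrt\xi$ gives $s\ge c\Sigma/\sqrt\xi$. Integrating $s'=\Sigma'/\sqrt{\varepsilon\Sigma}$ gives $s\le C\sqrt{\Sigma/\varepsilon}$. Both $\Sigma/\sqrt\xi$ and $\sqrt{\Sigma/\varepsilon}$ equal $\sqrt\xi/\varepsilon$. The last two claims follow from $\inf\xi>0$. $\square$

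## 3. Continuity of the limit map

The function $\mathcal E_z$ is anchored at a fixed minimizer, and it need not become small along a weakly convergent trajectory. We use a moving anchor instead. It follows the gradient flow of a Moreau envelope, a form of the regularized Newton dynamics of Attouch and Svaiter [9]. The errors caused by its motion are absorbed by the decrease of its speed. This last mechanism also underlies the optimal error estimates for the implicit Euler scheme [18, 17].

**Proposition 3.1.** *Let $0<\rho\le1$, and suppose that $0\le\kappa\le\bar\kappa\le1-\rho$ on $[\tau_1,+\infty[$. Let $x,\tilde x$ be trajectories and $\Delta=\tilde x-x$. Put*

$$z_1=\operatorname{prox}_{(1+2\rho)\xi(\tau_1)\Phi}\big(x(\tau_1)\big),\qquad A=\tfrac12\|x'(\tau_1)\|^2+\xi(\tau_1)\big(\Phi(x(\tau_1))-\Phi(z_1)\big).$$

*Then, with a constant depending only on $\rho$,*

$$\sup_{\tau\ge\tau_1}\|\Delta\|^2\le C_\rho\Big(A+\bar\kappa\int_{\tau_1}^\infty\|x'\|^2+\big[(1+L\xi)\|\Delta\|^2+\|\Delta'\|^2\big](\tau_1)\Big).$$

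*Proof.* Set $\lambda=1+\rho$ and $\eta=1+2\rho$, so that $\lambda\kappa\le1-\rho^2$.

*The anchor.* Define $u,z,b$ on $[\tau_1,+\infty[$ by

$$u'=-(1-\lambda\kappa)b,\qquad z=\operatorname{prox}_{\eta\xi\Phi}(u),\qquad b=\frac{u-z}\eta=\xi\nabla\Phi(z),\qquad u(\tau_1)=x(\tau_1).$$

This is a globally Lipschitz equation for $u$. The curves $z$ and $b$ are locally Lipschitz, and the identities below hold almost everywhere. With $n=\xi\,(\nabla\Phi(z))'=b'-\kappa b$, we have

$$(z+\rho b)'=-b-\lambda n,\qquad z'=-(1+\rho\kappa)b-\eta n .$$

Monotonicity of $\nabla\Phi$ gives $\langle n,z'\rangle\ge0$. Since $1\le1+\rho\kappa\le\eta$,

$$\langle b,n\rangle\le-\|n\|^2,\qquad\text{while}\qquad\big(\tfrac12\|b\|^2\big)'=\langle b,n\rangle+\kappa\|b\|^2. \tag{3.1}$$

*The energy.* For any trajectory $X$, let $D=\Phi(X)-\Phi(z)-\langle\nabla\Phi(z),X-z\rangle\ge0$ and

$$\mathcal V_X=\lambda\xi D+\frac\rho2\|X'+b\|^2+\frac12\|X+X'-z-\rho b\|^2 .$$

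Write $q=X'+b$ and $H=\xi\nabla\Phi(X)-b$. The vector in the last term equals $X-z+q-\lambda b$, and its derivative is $-H+\lambda n$. Moreover,

$$(\xi D)'=\kappa\xi D+\langle H,q-b\rangle-\langle n,X-z\rangle,\qquad q'=-q-H+n+\kappa b .$$

In $\mathcal V_X'$, the terms in $\langle H,q\rangle$, $\langle H,b\rangle$ and $\langle n,X-z\rangle$ cancel. By convexity, $\langle H,X-z\rangle\ge\xi D\ge\lambda\kappa\xi D$. What remains is

$$\mathcal V_X'\le-\rho\|q\|^2+\eta\langle q,n\rangle+\rho\kappa\langle q,b\rangle-\lambda^2\langle b,n\rangle. \tag{3.2}$$

We use (3.2) in two ways. Its first three terms sum to at most $\frac{\eta^2}{2\rho}\|n\|^2+\frac\kappa2\|b\|^2$. With $K=\lambda^2+\eta^2/(2\rho)$, (3.1) therefore gives

$$\big(\mathcal V_X+\tfrac K2\|b\|^2\big)'\le(K+\tfrac12)\,\bar\kappa\,\|b\|^2. \tag{3.3}$$

Next, substitute $q=X'+b$ in (3.2) and use $\lambda^2-\eta=\rho^2$:

$$\mathcal V_X'\le-\rho(1-\kappa)\|b\|^2-\rho^2\langle b,n\rangle+\|X'\|\big(2\rho\|b\|+\eta\|n\|\big).$$

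Since $-\rho(1-\kappa)+\rho^2\lambda\kappa\le-\rho^4$, (3.1) yields

$$\begin{aligned}\big(\mathcal V_X+\tfrac12\rho^2\lambda\|b\|^2\big)'&\le-\rho^4\|b\|^2-\rho^3\|n\|^2+\|X'\|\big(2\rho\|b\|+\eta\|n\|\big)\\&\le-\tfrac12\rho^4\|b\|^2+C_\rho\|X'\|^2 .\end{aligned} \tag{3.4}$$

*Conclusion.* At time $\tau_1$ we have $x-z=\eta b$. So, with $D$ computed for $X=x$,

$$A=\tfrac12\|x'\|^2+\xi D+\eta\|b\|^2\quad\text{at }\tau_1. \tag{3.5}$$

Hence $\mathcal V_x+\|b\|^2\le C_\rho A$ at $\tau_1$. The descent lemma and $\|\nabla\Phi(x)-\nabla\Phi(z)\|^2\le2LD$ show that the value of $D$ for $\tilde x$ is at most $2D+L\|\Delta\|^2$. Therefore

$$\mathcal V_{\tilde x}\le C_\rho\big(A+(1+L\xi)\|\Delta\|^2+\|\Delta'\|^2\big)\quad\text{at }\tau_1 .$$

Integrating (3.4) with $X=x$ gives $\int_{\tau_1}^\infty\|b\|^2\le C_\rho(A+\int_{\tau_1}^\infty\|x'\|^2)$. Insert this in (3.3), for $X=x$ and for $X=\tilde x$. Both energies have the same anchor, so $\|\Delta\|^2\le C_\rho(\mathcal V_x+\mathcal V_{\tilde x})$, and the estimate follows. $\square$

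**Theorem 3.2.** *Assume* $(\mathrm G)^+$. *If the initial data of $\tilde x$ tend to those of $x$, then $\sup_{t\ge t_0}\|\tilde x(t)-x(t)\|\to0$. In particular, $\Pi$ is continuous for the norm of $\mathcal H$.*

*Proof.* We have $A\le W(\tau_1)$. By Lemma 2.1(iii), we can choose $\tau_1$ so that $W(\tau_1)+\int_{\tau_1}^\infty\|x'\|^2$ is as small as we wish. With this $\tau_1$ fixed, apply Lemma 2.1(i) on $[0,\tau_1]$ and Proposition 3.1 afterwards. The last claim follows from the weak lower semicontinuity of the norm. $\square$

## 4. The worst-case modulus of continuity

**Theorem 4.1.** *Assume that* (G) *holds, that $\varepsilon$ is eventually nonincreasing, and that $\dim\mathcal H\ge3$. Let $\xi_\infty=\lim\xi\in\,]0,+\infty]$. For all sufficiently small $\delta$:*

(i) *if $L\xi_\infty\le1$, then $\omega(\delta)\asymp\delta$;*

(ii) *if $L\xi_\infty>1$, then*

$$\omega(\delta)\asymp\varepsilon(T_\delta)\asymp\frac{\Sigma(T_\delta)}{\log^2(1/\delta)}\ge\frac c{\log(1/\delta)} .$$

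*The constants do not depend on $\mathcal H$. The upper bounds on $\omega$ hold in every dimension.*

The last two relations in (ii) come from Lemma 2.2. We prove the others in turn.

### 4.1. The Lipschitz regime

This is the cocoercivity argument of [8]. For large $\tau$ we have $L\xi\le1$. So $H=\xi(\nabla\Phi(\tilde x)-\nabla\Phi(x))$ satisfies $\langle H,\Delta\rangle\ge\|H\|^2$, and

$$\tfrac12\big(\|\Delta+\Delta'\|^2+\|\Delta'\|^2\big)'=-\langle H,\Delta\rangle-2\langle H,\Delta'\rangle-\|\Delta'\|^2\le-\|H+\Delta'\|^2 .$$

Together with Lemma 2.1(i) on a fixed initial interval, this gives $\omega(\delta)\le C\delta$. The function $\Phi=0$ gives $\omega(\delta)\ge\delta$. $\square$

### 4.2. The upper bound in (ii)

If $\lim\varepsilon>0$, Lemma 2.1(ii) suffices. Suppose then that $\varepsilon\to0$. Since $\kappa\le\varepsilon$ eventually, $(\mathrm G)^+$ holds with $\rho=\frac12$. Let $x,\tilde x$ be as in the definition of $\omega$.

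The function $W/\xi$ is eventually nonincreasing and $\int W\le C$. Hence $W\le C\xi/\Sigma=C\varepsilon$ for large $\tau$. By (2.2),

$$\int_\tau^\infty\|x'\|^2\le W(\tau)+\varepsilon(\tau)\int_\tau^\infty\xi F\le C\varepsilon(\tau). \tag{4.1}$$

*Choice of $\tau_1$.* Define $\tau_*$ by $s(\tau_*)=c_0\log(1/\delta)$, with $c_0<1$ to be fixed, and put $\varepsilon_*=\varepsilon(\tau_*)$. By (4.1), the interval $[\tau_*,\tau_*+1/\varepsilon_*]$ contains an interval $I=[\tau_1-1,\tau_1]$ with

$$\int_I\|x'\|^2\le C\varepsilon_*^2 .$$

On the larger interval $\xi\le e\,\xi(\tau_*)$, so Lemma 2.2 gives $s(\tau_1)\le Cs(\tau_*)$ and $\xi(\tau_1)\le C\varepsilon_*^2s(\tau_1)^2$. Fix $c_0$ so small that $(1+\sqrt L)s(\tau_1)\le\log(1/\delta)$. By Lemma 2.1(i), at time $\tau_1$,

$$(1+L\xi)\|\Delta\|^2+\|\Delta'\|^2\le C\varepsilon_*^2s^2\delta^2e^{2\sqrt Ls}\le C\varepsilon_*^2 . \tag{4.2}$$

*Estimate of $A$.* By convexity, $\xi(\Phi(x)-\Phi(z_1))\le-\langle x''+x',x-z_1\rangle$. Multiply by $\chi(\tau)=6(\tau_1-\tau)(\tau-\tau_1+1)$, which has integral one on $I$, and integrate by parts:

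$$\int_I\chi\Big[\xi\big(\Phi(x)-\Phi(z_1)\big)+\tfrac12\|x'\|^2\Big]\le\int_I\Big((\chi'-\chi)\langle x',x-z_1\rangle+\tfrac32\chi\|x'\|^2\Big).$$

Since $W/\xi$ is nonincreasing, the bracket is at least $A\xi/\xi(\tau_1)\ge A/e$. By (3.5), $\|x-z_1\|\le C(\sqrt A+\varepsilon_*)$ on $I$. Thus $A\le C(\varepsilon_*\sqrt A+\varepsilon_*^2)$, that is, $A\le C\varepsilon_*^2$.

Now apply Proposition 3.1 with $\bar\kappa=\varepsilon_*$, using (4.1) and (4.2). We obtain $\omega(\delta)\le C\varepsilon_*$. Finally, Lemma 2.2 and the monotonicity of $\Sigma$ give $\varepsilon_*\le C\Sigma(T_\delta)/\log^2(1/\delta)$. $\square$

### 4.3. The lower bound in (ii)

We construct two trajectories in $\mathbb R\times\mathbb C\subset\mathcal H$ that form a widening double helix. Their transverse motion alone is incompatible with a convex potential. A slow deceleration along the axis supplies the missing convexity.

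*Parameters.* Fix $\Lambda_0\in\,]1,L\xi_\infty[$, and $M_0\ge1$ with $\Lambda_0\int_0^{M_0}re^{-r}dr\ge1$. Let $\tau_*$ now be defined by $s(\tau_*)=\log(1/\delta)$, and set

$$\xi_*=\xi(\tau_*),\qquad\Lambda=L\xi_*,\qquad M=\max\{M_0,1/\varepsilon(\tau_*)\},\qquad R_0=\delta e^{-\tau_*-2M}/\Lambda .$$

For small $\delta$ we have $\Lambda\ge\Lambda_0$ and $M\asymp1/\varepsilon(\tau_*)$. Lemma 2.2 gives $\log(1/R_0)\le C\sqrt\Lambda\,M$.

Take $y,h,\ell,N$ from Lemma 8.2, so that $N\le CM$. Translate time so that $h$ is supported in $I$, where

$$I=[\tau_*+2M,\ \tau_*+2M+N],\qquad J=[\tau_*+M,\ \tau_*+3M+N],\qquad\tau_e=\tau_*+4M+N .$$

On $[\tau_*,\tau_e]$ we have $0\le\kappa\le C/M$. Hence $\xi_*\le\xi\le C\xi_*$ there, and $\Sigma(\tau_e)\le C\xi_*M$.

Between time $0$ and $I$, the equation $y''+y'=0$ gives

$$|y|+|y'|\le Ce^{\tau_*+2M}\sqrt\Lambda R_0=C\delta/\sqrt\Lambda . \tag{4.3}$$

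So the bounds of Lemma 8.2(b) hold on all of $[0,+\infty[$.

*The data.* With small constants $c_1,c_2$ to be fixed, set

$$\varsigma=\frac{c_1}{\xi_*M^2},\qquad\vartheta=\frac{c_2}{M^{3/2}},\qquad g_0(\tau)=\varsigma\min\{(\tau_e-\tau)_+,\,N+3M\},\qquad g=\frac h\xi .$$

Let $u''+u'=-\xi g_0$ with $u(0)=u'(0)=0$, and define

$$X_\pm=(u,\pm\vartheta y),\qquad G_\pm=(g_0,\pm\vartheta g),\qquad f(\tau)=-\int_\tau^\infty\langle G_\pm,X_\pm'\rangle .$$

The function $f$ does not depend on the sign, and $X_\pm''+X_\pm'+\xi G_\pm=0$. We have $|u|\le\int\xi g_0\le Cc_1$, and we fix $c_1$ so that $|u|\le\frac14$.

We check the interpolation condition (8.1), with the point $i$ taken at time $\tau$ and the point $j$ at time $\sigma$. Put $P_0=u-g_0/L$ and $P=y-g/L$. The left side of (8.1) minus its right side equals $Q_0+\vartheta^2Q^+$ for points on the same curve, and $Q_0+\vartheta^2Q^-$ for points on different curves. Here

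$$Q_0=\int_\sigma^\tau\big(g_0(r)-g_0(\sigma)\big)P_0'(r)\,dr,\qquad Q^+=\int_\sigma^\tau\langle g(r)-g(\sigma),P'(r)\rangle\,dr,$$

$$Q^-=Q^++2\langle g(\sigma),P(\tau)\rangle .$$

Let $d=|\tau-\sigma|$, and let $d_J$ be the length of the part of $J$ lying between $\sigma$ and $\tau$.

*The axial term.* We have $u'\le0$ everywhere. Also $g_0'=-\varsigma$ on $[\tau_*+M,\tau_e]$ and $g_0'=0$ elsewhere. On that interval,

$$-u'(\tau)\ge\xi_*\int_0^Me^{-r}g_0(\tau-r)\,dr .$$

In this integral $g_0(\tau-r)\ge\varsigma r$, and $g_0(\tau-r)\ge\varsigma(r+M)$ if $\tau\in J$. By the choice of $M_0$, it follows that $P_0'\le0$ almost everywhere, and $P_0'\le-\frac12\varsigma\xi_*M$ on $J$.

Now $Q_0$ is the integral of $g_0'(r')P_0'(r)\ge0$ over a triangle. Keeping only $r,r'\in J$, we get

$$Q_0\ge\frac{c_1^2}{4\xi_*M^3}\,d_J^2 . \tag{4.4}$$

*The transverse terms.* Lemma 8.2(b), together with $L\xi\ge\Lambda$ on $I$ and $4\Lambda\ell^2\ge1$, gives

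$$|g|\le\frac C{\xi_*},\qquad|g'|\le\frac C{\xi_*\ell},\qquad|P'|\le C\ell,\qquad\langle g,P\rangle\ge c\,\xi_*\ell^2|g|^2 .$$

Recall that $\ell$ is 1-Lipschitz. Using the second bound if $|r-\sigma|\le\ell(r)/2$, and the first otherwise, we obtain

$$|g(r)-g(\sigma)|\le\frac{C|r-\sigma|}{\xi_*\ell(r)} . \tag{4.5}$$

Hence $|Q^+|\le Cd^2/\xi_*$. Moreover $|P(\tau)-P(\sigma)|\le C(\ell(\sigma)d+d^2)$, so

$$\langle g(\sigma),P(\tau)\rangle\ge c\,\xi_*\ell(\sigma)^2|g(\sigma)|^2-C|g(\sigma)|\big(\ell(\sigma)d+d^2\big)\ge-Cd^2/\xi_* .$$

We claim that in all cases

$$Q^\pm\ge-Cd_J^2/\xi_* . \tag{4.6}$$

This has just been proved when $\sigma,\tau\in J$. If the segment between $\sigma$ and $\tau$ misses $I$, then $Q^\pm=0$. In the remaining case $d_J\ge M$. The bounds $\int|g||P'|\le CM/\xi_*$ and $\sup|g|\,\sup|P|\le C\sqrt M/\xi_*$ then give (4.6).

*Conclusion.* For small $c_2$, (4.4) and (4.6) give $Q_0+\vartheta^2Q^\pm\ge0$. Lemma 8.1 provides a convex $\Phi$, with $L$-Lipschitz gradient, for which $X_\pm$ are trajectories. They lie in $S$ for $\tau\ge\tau_e$.

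By (4.3), after decreasing $c_2$, their initial data are within $\delta$ of each other. Since $g_0\ge\varsigma M$ on $I$, we may also assume

$$|u|\le\tfrac14,\qquad\vartheta|y|\le\tfrac14,\qquad\vartheta|g|\le\tfrac12g_0 . \tag{4.7}$$

So the data are admissible in the definition of $\omega$, and

$$\omega(\delta)\ge2\vartheta|y(+\infty)|\ge c_2/M\ge c\,\varepsilon(T_\delta).$$

This completes the proof of Theorem 4.1. $\square$

### 4.4. A single function

The function just constructed depends on $\delta$. One more dimension removes this dependence.

**Corollary 4.2.** *Let $\gamma,\beta,L$ be as in Theorem 4.1*(ii). *Let $\varphi$ be positive and nondecreasing, with $\varphi(\delta)=o(\varepsilon(T_\delta))$. There is a convex $\Phi:\mathbb R^4\to\mathbb R$, with $L$-Lipschitz gradient and $S\neq\emptyset$, and a point near which $\Pi$ has no multiple of $\varphi$ as a modulus of continuity. In particular, $\Pi$ can fail to be locally Hölder for every exponent.*

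*Proof.* For $j\ge1$, let $\mathbf e_j=(\cos2^{-j},\sin2^{-j})$ and $r_j=4^{-j}/24$. For $i\ne j$,

$$\tfrac14\le\langle\mathbf e_i,\mathbf e_j\rangle\le1-r_i-r_j . \tag{4.8}$$

Choose $\delta_j\to0$ with $r_j\varepsilon(T_{\delta_j})\ge j\varphi(\delta_j)$. Place the double helix built for $\delta_j$ in $\mathbb R^2\times\mathbb C$ by the map $(u,w)\mapsto((1+r_ju)\mathbf e_j,\,r_jw)$. Scale its gradients by $r_j$ and its values by $r_j^2$. This preserves (2.1) and (8.1) within each copy.

Let $(X_i,G_i,f_i)$ and $(X_j,G_j,f_j)$ belong to different copies. Let $Z_j$ be a point of copy $j$ with zero value and zero gradient. By (4.7), copy $j$ lies within $r_j/2$ of $(\mathbf e_j,0)$, and its gradients are nonnegative multiples of vectors $(\mathbf e_j,w)$ with $|w|\le\frac12$. So (4.8) gives $\langle G_j,X_i-Z_j\rangle\le0\le\langle G_i,G_j\rangle$. The difference of the two sides of (8.1) is

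$$\Big[f_i-\frac{\|G_i\|^2}{2L}\Big]+\Big[-f_j-\langle G_j,Z_j-X_j\rangle-\frac{\|G_j\|^2}{2L}\Big]-\langle G_j,X_i-Z_j\rangle+\frac{\langle G_i,G_j\rangle}L .$$

Both brackets are nonnegative by (8.1) within one copy. Lemma 8.1 therefore applies to the union of all copies.

The initial data of the $j$-th pair are within $\delta_j$ of each other, and they converge as $j\to\infty$. The two limits are at least $cj\varphi(\delta_j)$ apart. For the last claim, take $\varphi(\delta)=1/\log^2(1/\delta)$ near $0$. $\square$

## 5. Discontinuity in the critical case

**Theorem 5.1.** *Suppose that $\kappa\equiv1$, that is, equality holds in $(\mathrm H)_{\gamma,\beta}$, and that $\dim\mathcal H=\infty$. There is a convex $\Phi$, with Lipschitz gradient and $S\ne\emptyset$, for which $\Pi$ is not continuous for the norm of $\mathcal H$.*

*Proof.* After multiplying $\Phi$ by a constant, we may assume $\xi=e^\tau$. We work in an isometric copy of

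$$\mathbb R\oplus L^2(\mathbb R)\oplus\bigoplus_{j\ge1}(\mathbb C_j\oplus\mathbb Rz_j),$$

where the $\mathbb C_j$ are planes and the $z_j$ are unit vectors. Constants in this proof are absolute.

We build a trajectory whose energy $W$ does not decay. Near time $j$, it amplifies a very small perturbation in $\mathbb C_j$. The direction $z_j$ then records this event irreversibly.

*Step 1: the reference trajectory.* Let $\psi(\tau)\in L^2(\mathbb R)$ be the function $r\mapsto(2/\pi)^{1/4}e^{-(r-\tau)^2}$. Write $d=\tau-\sigma$ and $\bar d=\min\{|d|,1\}$. Then $\langle\psi(\sigma),\psi(\tau)\rangle=e^{-d^2/2}$ and $\|\psi'\|=1$. Set

$$X_0=(e^{-\tau/2},\psi),\qquad G_0=-e^{-\tau}(X_0''+X_0'),\qquad f_0=\tfrac1{16}e^{-2\tau}+e^{-\tau}.$$

We have $f_0'=\langle G_0,X_0'\rangle$. With $a=e^{-\tau/2}$ and $b=e^{-\sigma/2}$, direct computation gives

$$\begin{aligned}D_0&:=f_0(\tau)-f_0(\sigma)-\langle G_0(\sigma),X_0(\tau)-X_0(\sigma)\rangle\\&\ =\tfrac1{16}(a-b)^2(a^2+2ab+3b^2)+e^{-\sigma}\big[e^{-d}-(1-d-d^2)e^{-d^2/2}\big].\end{aligned}$$

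The bracket is at least $e^{-d}$ if $1-d-d^2\le0$. Otherwise $|d|<2$ and the bracket is at least $d^2$. The first term is at least $ce^{-2\min\{\sigma,\tau\}}\bar d^2$. Since $\|G_0'\|\le Ce^{-\tau}$, we obtain

$$D_0\ge c\big(e^{-\tau}\bar d^2+\|G_0(\tau)-G_0(\sigma)\|^2\big). \tag{5.1}$$

*Step 2: the perturbed trajectories.* Apply Lemma 8.2 with $\Lambda_0=e$, $\Lambda=e^j$, $M=1$ and $R_0=e^{-2j}$. Then $N'\le C$. Translate time by $j$, multiply the curve by a small constant $\vartheta$, and place it in $\mathbb C_j$.

This gives $y_j$, $h_j$ and $m_j=\langle h_j,y_j\rangle$ on $[0,\tau_j]$, where $\tau_j=j+N'$. On $[0,j]$ we have $h_j=0$ and, as in (4.3),

$$|y_j|+|y_j'|\le C\vartheta e^{-j/2}. \tag{5.2}$$

Define $w_j\in L^2(\mathbb R)\oplus\mathbb Rz_j$ and $k_j$ to be zero on $[0,j]$. On $[j,\tau_j]$, let them solve, with zero initial data,

$$w_j''+w_j'=-k_j,\qquad k_j=\varpi_j\psi'-m_jz_j,$$

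$$\varpi_j=\frac{\pi_j+m_j\langle z_j,w_j'\rangle+\langle\psi'-\psi''',w_j\rangle}{1+\langle\psi',w_j'\rangle},\qquad\pi_j=\tfrac12(m_j'-m_j)-\langle h_j,y_j'\rangle .$$

By Lemma 8.2(b) and (c),

$$|\pi_j|+m_j\le C\vartheta\sqrt{m_j}\le C\vartheta^2,\qquad|\pi_j'|+|m_j'|\le C\vartheta^2,$$

and $m_j$ is nondecreasing up to a constant factor. For small $\vartheta$, Gronwall's lemma shows that the denominator stays above $\frac12$ and that the solution exists up to $\tau_j$. It also gives the first bound below; the second follows by differentiating $\varpi_j$:

$$\sup_{[0,\tau]}\big(\|w_j\|+\|w_j'\|+\|k_j\|\big)\le C\vartheta\sqrt{m_j(\tau)},\qquad\|k_j'\|\le C\vartheta^2 . \tag{5.3}$$

On $[0,\tau_j]$, set

$$X_j=X_0+w_j+y_j,\qquad G_j=G_0+e^{-\tau}(k_j+h_j),\qquad f_j=f_0+\langle G_0,w_j\rangle+\tfrac12e^{-\tau}m_j .$$

Then $X_j''+X_j'+e^\tau G_j=0$. The $L^2$ component of $G_0'$ is $e^{-\tau}(\psi'-\psi''')$, so the definition of $\varpi_j$ says exactly that $f_j'=\langle G_j,X_j'\rangle$. For the index $0$, all perturbations are taken to be zero.

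*Step 3: interpolation.* For $i,j\ge0$, let

$$D=f_i(\tau)-f_j(\sigma)-\langle G_j(\sigma),X_i(\tau)-X_j(\sigma)\rangle .$$

We claim that, for small $\vartheta$,

$$D\ge c\|G_i(\tau)-G_j(\sigma)\|^2 . \tag{5.4}$$

Suppose first that $i=j\ge1$ and $\sigma,\tau\in[j-1,\tau_j]$. Write $D=\int_\sigma^\tau\langle G_j(r)-G_j(\sigma),X_j'(r)\rangle\,dr$. The integrand differs from that of $D_0$ by at most $C\vartheta^2e^{-j}|r-\sigma|$. For the $\mathbb C_j$ component this follows as in (4.5), and for the other components from (5.3). So $D\ge ce^{-j}d^2$ by (5.1). On this interval $\|G_j'\|\le Ce^{-j}/\ell\le Ce^{-j/2}$, which gives (5.4).

In all other cases, put $A_1=e^{-\tau}m_i(\tau)$ and $A_2=e^{-\sigma}m_j(\sigma)$. Since $k_j(\sigma)\perp\psi(\sigma)$,

$$\begin{aligned}D={}&D_0+\tfrac12(A_1+A_2)+\langle G_0(\tau)-G_0(\sigma),w_i(\tau)\rangle\\&-e^{-\sigma}\langle k_j(\sigma),\psi(\tau)+w_i(\tau)-w_j(\sigma)\rangle-e^{-\sigma}\langle h_j(\sigma),y_i(\tau)\rangle .\end{aligned}$$

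For $\tau\ge i\ge1$, the $L^2$ component of $w_i(\tau)$ is $-\int_i^\tau(1-e^{r-\tau})\varpi_i(r)\psi'(r)\,dr$, an integral over an interval of bounded length. Gaussian decay therefore gives

$$|\langle\psi'(\sigma),w_i(\tau)\rangle|+|\langle\psi''(\sigma),w_i(\tau)\rangle|\le C\vartheta\sqrt{m_i(\tau)}\,e^{-|d|}.$$

Also $\langle\psi'(\sigma),\psi(\tau)\rangle=de^{-d^2/2}$. With (5.1) and (5.3), we deduce

$$\begin{aligned}|\langle G_0(\tau)-G_0(\sigma),w_i(\tau)\rangle|&\le C\vartheta\sqrt{D_0A_1},&\quad e^{-\sigma}|\langle k_j(\sigma),\psi(\tau)\rangle|&\le C\vartheta\sqrt{D_0A_2},\\ e^{-\sigma}|\langle k_j(\sigma),w_i(\tau)\rangle|&\le C\vartheta^2\sqrt{A_1A_2},& e^{-\sigma}|\langle k_j(\sigma),w_j(\sigma)\rangle|&\le C\vartheta^2A_2 .\end{aligned}$$

For the third bound, note that $z_j\perp w_i$ if $i\ne j$. If $i=j$, one of $k_j(\sigma)$ and $w_i(\tau)$ is zero in the present case.

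The last term of $D$ is nonzero only if $i=j$, $\sigma\ge j$ and $\tau\le j-1$. Its size is then at most $C\vartheta^2e^{-\sigma}\le C\vartheta^2D_0$. Hence $D\ge\frac14(D_0+A_1+A_2)$ for small $\vartheta$.

On the other hand, $|h_j|^2\le e^jm_j$ by Lemma 8.2(b). With (5.1) and (5.3), this gives $\|G_i(\tau)-G_j(\sigma)\|^2\le C(D_0+A_1+A_2)$. So (5.4) holds.

*Step 4: conclusion.* By (5.4), Lemma 8.1 applies with some finite $L$. All prescribed gradients have a nonpositive component along each $z_j$, so the resulting function satisfies $\langle\nabla\Phi,z_j\rangle\le0$ everywhere.

We have $X_0\rightharpoonup0$ and $G_0\to0$. Hence $0\in S$, and the reference trajectory selects $0$.

Continue each $X_j$ beyond $\tau_j$ as a trajectory. By (2.1), the function $\langle X_j+X_j',z_j\rangle$ is nondecreasing. At time $\tau_j$ it equals $\int_j^{\tau_j}m_j\ge c\vartheta^2$. It follows that $\lim_{\tau\to\infty}\langle X_j,z_j\rangle\ge c\vartheta^2$. Thus the minimizer selected by $X_j$ has norm at least $c\vartheta^2$ for every $j$. By (5.2), the initial data of $X_j$ converge to those of $X_0$. $\square$

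## 6. Particular cases

In this section $\dim\mathcal H\ge3$.

### 6.1. Case $\gamma>0$ constant, $\beta=1$

Here $\xi=1/\gamma^2$, $\kappa=0$ and $\varepsilon=1/(\gamma(t-t_0))$.

**Corollary 6.1.** *For the heavy ball, $\omega(\delta)\asymp\delta$ if $\gamma^2\ge L$, and $\omega(\delta)\asymp1/\log(1/\delta)$ if $\gamma^2<L$.*

### 6.2. Case $\gamma(t)=\alpha/t^r$, $\beta(t)=t^q$

Let $t_0,\alpha>0$, $0\le r<1$, $q\ge0$ and $q+r>0$. Integration by parts gives $\dot\Gamma_\gamma=\gamma p\int_t^{+\infty}p^{-1}\frac d{du}(1/\gamma)\,du$. By l'Hôpital's rule, $\Gamma_\gamma\sim t^r/\alpha$ and $\dot\Gamma_\gamma=(r+o(1))t^{r-1}/\alpha$. Hence $\xi\to\infty$ and

$$\kappa\sim\frac{q+2r}\alpha\,t^{r-1},\qquad\varepsilon\sim\frac{q+r+1}\alpha\,t^{r-1}.$$

So $0\le\kappa\le\varepsilon\le1$ for large $t$, and Theorem 4.1 applies.

**Corollary 6.2.** *For these coefficients and every $L>0$,*

$$\omega(\delta)\asymp\big(\log(1/\delta)\big)^{-2(1-r)/(2+q)} .$$

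### 6.3. Case $\gamma(t)=\alpha/t$, $\beta(t)=t^q$

Let $t_0>0$, $q\ge0$ and $\alpha\ge3+q$. Then $\kappa\equiv(q+2)/(\alpha-1)$, and $\varepsilon=\kappa/(1-e^{-\kappa\tau})$ decreases to $\kappa>0$.

**Corollary 6.3.** *For these coefficients, $\omega(\delta)\asymp1$.*

(i) *If $\alpha>3+q$, then $\Pi$ is continuous for every admissible $\Phi$. However, any prescribed modulus of continuity fails locally for some admissible $\Phi$ on $\mathbb R^4$.*

(ii) *If $\alpha=3+q$ and $\dim\mathcal H=\infty$, then $\Pi$ is discontinuous for some convex $\Phi$ with Lipschitz gradient.*

Thus convergence of the trajectories extends from $\alpha>3$ to $\alpha=3$ [15, 12], but continuous dependence of their limits does not.

## 7. Perspectives

The following questions are not settled here.

- The double helix needs three dimensions. The threshold and the modulus may be different in dimensions one and two.
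- Theorem 5.1 relies on a trajectory that does not converge strongly. We do not know whether $\Pi$ is continuous when $\kappa\equiv1$ and $\mathcal H$ is finite-dimensional.
- Our examples are of class $\mathcal C^{1,1}$. Analytic or semi-algebraic functions may have more regular limit maps.
- The same problem arises for the inertial proximal algorithms of [7, §§5–6]. The bound $1/3$ on the extrapolation coefficient, used in [2] for monotone operators, is the natural candidate for the Lipschitz threshold.

## 8. Appendix

The first lemma is the smooth convex interpolation theorem; see [19] for finite sets and [10] for Hilbert spaces. We recall a proof because the last assertion is needed.

**Lemma 8.1.** *Let $(X_i,G_i,f_i)$ be a nonempty family in $\mathcal H\times\mathcal H\times\mathbb R$ such that, for all $i,j$,*

$$f_i-f_j-\langle G_j,X_i-X_j\rangle\ge\frac1{2L}\|G_i-G_j\|^2 . \tag{8.1}$$

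*There is a convex $\Phi$, with $L$-Lipschitz gradient, such that $\Phi(X_i)=f_i$ and $\nabla\Phi(X_i)=G_i$. It satisfies $\langle\nabla\Phi,z\rangle\le0$ on $\mathcal H$ for every $z$ such that $\langle G_i,z\rangle\le0$ for all $i$.*

*Proof.* Let $P_i=X_i-G_i/L$ and

$$\Psi=\sup_j\Big(f_j-\frac{\|G_j\|^2}{2L}+\langle G_j,\cdot-P_j\rangle\Big).$$

Condition (8.1) says that at $P_i$ the supremum is attained for $j=i$. So $\Psi$ is proper and $G_i\in\partial\Psi(P_i)$. The Moreau envelope $\Phi=\min_P\{\Psi(P)+\frac L2\|\cdot-P\|^2\}$ then has the required values and gradients. If all $\langle G_i,z\rangle\le0$, then $\Psi$ is nonincreasing in the direction $z$, and so is $\Phi$. $\square$

The second lemma provides an expanding spiral. We identify $\mathbb C$ with the Euclidean plane.

**Lemma 8.2.** *Let $\Lambda\ge\Lambda_0>1$, $M\ge1$ and $0<R_0\le\frac12$. There exist $0<N'<N$, a smooth curve $y:\mathbb R\to\mathbb C$, and a 1-Lipschitz function $\ell:\mathbb R\to[\frac12\Lambda^{-1/2},1]$, such that $h=-y''-y'$ vanishes outside $[0,N]$. Moreover, with constants depending only on $\Lambda_0$:*

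(a) *$N\le C\big(M+\Lambda^{-1/2}\log(1/R_0)\big)$, $\ |y(0)|+|y'(0)|\le C\sqrt\Lambda R_0$, and $|y(+\infty)|\ge\frac12\sqrt M$.*

(b) *On $[0,+\infty[$,*

$$|y|\le C\sqrt M,\qquad|y'|\le C\ell,\qquad|h|\le C,\qquad|h'|\le C/\ell,\qquad\langle h,y\rangle\ge(\Lambda^{-1}+c\ell^2)|h|^2 .$$

(c) *If $M=1$, then $m=\langle h,y\rangle$ satisfies, on $[0,N']$,*

$$|m'|\le C\sqrt m,\qquad|m''|\le C,\qquad m(r)\le Cm(\tau)\ \text{ for }r\le\tau,\qquad\int_0^{N'}m\ge c .$$

*Proof.* Fix $a>0$ so small that $c_0=1-7a-(\Lambda_0^{-1/2}+2a)^2>0$. Define functions of $R>0$ by

$$\frac1\nu=\frac1{a\sqrt\Lambda}+\sqrt R+R,\qquad\ell=\frac1{1+\nu},\qquad\mu=a\nu^2\ell,\qquad B=\frac{\nu R}\ell .$$

Then $\nu\le a\sqrt\Lambda$, $\mu\le a\min\{\nu,\nu^2\}$ and $B=\nu R+\nu^2R\le2$.

*The spiral.* Let $R(\tau)$ solve $R'=\mu R$ with $R(0)=R_0$. Set

$$Y=R\exp\Big(i\int_0^\tau\nu\Big),\qquad\zeta=\mu+i\nu,\qquad H=-Y''-Y'=kY,\qquad k=-\zeta'-\zeta^2-\zeta .$$

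Write $\partial=R\,d/dR$, so that $d/d\tau=\mu\partial$. From $0\le\partial^j(1/\nu)\le1/\nu$ we get $|\partial\nu|\le\nu$ and $|\partial\mu|\le2\mu$. In general, $|\partial^j\nu|\le C_j\nu$ and $|\partial^j\mu|\le C_j\mu$. It follows that

$$0\le\ell'\le1,\qquad|B'|\le CB/\ell,\qquad|Y^{(j)}|\le C\nu^jR\quad(j\le4).$$

In particular, $|Y'|\le CB\ell$ and $|H^{(j)}|\le CB\ell^{-j}$ for $j\le2$.

We also have $|\zeta'|\le3a\nu^2$, whence $|k-(\nu^2-i\nu)|\le7a\nu^2$. Thus $\operatorname{Re}k\ge(1-7a)\nu^2$ and $|k|\le\nu(1+2\nu)$. Consequently,

$$|H|\le2B,\qquad\langle H,Y\rangle-|H|^2/\Lambda\ge c_0\nu^2R^2=c_0B^2\ell^2 . \tag{8.2}$$

Define $N'$ by $R(N')=\sqrt M$. Since $1/\mu\le C(\Lambda^{-1/2}+\sqrt R+R^2)$,

$$N'=\int_{R_0}^{\sqrt M}\frac{dR}{\mu R}\le C\big(M+\Lambda^{-1/2}\log(1/R_0)\big).$$

*Cutting off the force.* Let $\theta\le\frac18$ be small, and put $N=N'+\theta\ell(N')$. On $[0,\theta\ell(0)]$ the radius grows by a factor at most $e^\theta<2$, so $\theta\ell(0)<N'$.

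Let $\chi$ increase from $0$ to $1$ on $[0,\theta\ell(0)]$, equal $1$ until $N'$, decrease to $0$ on $[N',N]$, and vanish elsewhere. For both transitions, use a rescaled fixed profile that is the square of a smooth function. Let $y$ solve $y''+y'=-\chi H$ and agree with $Y$ on $[\theta\ell(0),N']$. Thus $h=\chi H$.

On each transition interval, $B$ and $\ell$ vary by at most a factor $2$ when $\theta$ is small. The difference $w=y-Y$ solves $w''+w'=(1-\chi)H$ with zero data at one endpoint. So $|w'|\le C\theta B\ell$ and $|w|\le C\theta^2B\ell^2$ there, with $C$ independent of $\theta$. By (8.2), we can fix $\theta$ so that

$$\langle H,y\rangle-|H|^2/\Lambda\ge\tfrac12c_0B^2\ell^2\quad\text{on }[0,N]. \tag{8.3}$$

Multiplying by $\chi$ gives the last inequality of (b). The other bounds in (b), and the bound at time $0$, follow from the estimates above and $|\chi'|\le C\sqrt\chi/\ell$. After time $N$, we use that $y'$ decays exponentially and $\ell$ is nondecreasing.

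Since $(y+y')'=-h$,

$$|y(+\infty)|=\Big|(1+\zeta(N'))Y(N')-\int_{N'}^Nh\Big|\ge\sqrt M-4\theta\ge\tfrac12\sqrt M .$$

This proves (a) and (b).

*Proof of* (c). On $[0,N']$ we now have $R\le1$, so $R=B\ell^2(1+1/\nu)\le CB\ell^2$. Hence $|y^{(j)}|\le CB\ell^{2-j}$ for $j\le2$. By (8.3),

$$m=\chi\langle H,y\rangle\asymp\chi B^2\ell^2=\chi(\nu R)^2,$$

and the last function is nondecreasing. Leibniz's rule, with $|\chi'|\le C\sqrt\chi/\ell$ and $|\chi''|\le C/\ell^2$, gives $|m'|\le C\sqrt m$ and $|m''|\le C$. Finally, $m(0)=0$, $m(N')\ge c$ and $|m'|\le C$ give the lower bound on $\int m$. $\square$
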